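# Running Out of Excuses: Repeated Attribution of Responsibility in LTL$_f$

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that lets a bad outcome happen may be excused because it did not know how its environment would react. We ask how often this can happen when the agent repeatedly meets the same unknown deterministic environment strategy and observes each finite play. For LTL$_f$ outcomes that can be avoided at all, we identify a computable number $\beta\in\{1,2,\dots,\infty\}$ such that the optimal worst-case number of rounds with passive responsibility is exactly $\beta-1$. When $\beta$ is finite, every agent that avoids inexcusable responsibility on the observed histories attains this optimum. In a single round, the best probability of escaping responsibility that randomization can guarantee is exactly $1/\beta$. We also determine how many replays settle an attribution, prove a polynomial/exponential dichotomy for finite-state environments, and characterize the finite preference orders for which the optimal probability is always zero or a unit fraction.

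## Introduction

Formal accounts of responsibility rest on what an agent could have done otherwise. They have been developed in structural models (Chockler and Halpern 2004), games (Braham and van Hees 2012; Baier, Funke, and Majumdar 2021), STIT logic (Lorini, Longin, and Mayor 2014), planning (Parker, Grandi, and Lorini 2023), and probabilistic systems (Mu and Najib 2026). De Giacomo et al. (2024, 2025) give an account for LTL$_f$ strategies. An agent is *passively responsible* for $\omega$ if $\omega$ occurs and another strategy would have avoided it. The responsibility is *inexcusable* if that other strategy also dominates the chosen one. A history reveals only part of the environment's strategy, so they distinguish attribution against a strategy from attribution on a history.

In this paper we ask what happens when histories accumulate. We determine (*i*) how many times an agent must be responsible when it keeps facing the same environment strategy, and (*ii*) how many further histories a judge needs in order to decide whether it was responsible.

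Our running example adapts their plant-watering robot. A plant must be watered exactly once a day. In the morning, and again in the evening, the robot decides whether to water it, and then a neighbour does the same. The neighbour's habits are fixed but unknown, and may depend on what the robot has done that day. After a first bad day the robot can plead ignorance, and it may be able to do so after a second. We will see that it can never do so a third time, and that no robot can guarantee fewer than two days of responsibility.

Both bounds come from one number $\beta$, the *width* of the specification, which is 3 in the example. Dominant strategies exist exactly when $\beta=1$. Our results describe what happens beyond that case, for deterministic environment strategies and fully observed finite plays.

- The width gives the exact optimum for repeated play, for randomized play, and for sets of strategies (Theorem 1).
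- When the width is finite, avoiding inexcusable responsibility in each round automatically minimizes the worst-case total of passive responsibility (Theorem 2).
- The width remaining after a history is the number of replays needed to settle attribution (Theorem 3).
- Against environments with $m$ states, the optima of Theorem 1 grow as $\Theta(m^d)$ for an integer $d$, or as $2^{\Theta(m)}$ (Theorem 4).
- The single-round part of Theorem 1 extends to ranked outcomes, and we identify exactly the finite partial orders to which it extends (Theorem 5).
- Bounding the width is 2EXPTIME-complete, and a finite width can be triply exponential (Theorems 6 and 7).

The closest earlier work concerns a single play with a deterministic strategy. It includes admissible, best-effort, and dominant strategies (Berwanger 2007; Aminof, De Giacomo, and Rubin 2021, 2023) and regret minimization (Filiot, Le Gall, and Raskin 2010; Hunter, Pérez, and Raskin 2017). From it we take the three values of a history, and the device of an environment that cooperates along one path only. Asta and Avni (2026) compute mixed strategies against an opponent drawn from an explicit finite list.

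Several simultaneous runs appear in coverage games (Kupferman and Shenwald 2025) and in explorable automata (Hazard, Idir, and Kuperberg 2024), whose language of tokens we borrow. In the latter all tokens read one word, whereas our environment answers diverging tokens separately. Counting bad rounds follows the mistake-bound model of Littlestone (1988). Black-box checking is known to be exponential in the worst case (Peled, Vardi, and Yannakakis 1999), and Theorem 4 says for which specifications the number of tests is polynomial. To our knowledge, the characterizations below are new.

## Preliminaries

We use LTL$_f$ (De Giacomo and Vardi 2013) with operators $\bigcirc$ (next), $\bullet$ (weak next), $\mathcal U$, $\Diamond$, and $\Box$. The atoms are split into agent atoms $\mathcal Y$ and environment atoms $\mathcal X$. A *history* is a finite sequence of letters $Y\cup X$, with $Y\subseteq\mathcal Y$ and $X\subseteq\mathcal X$, and $\lambda$ is the empty history. We call $h\cdot(Y\cup X)$ a *$Y$-child* of $h$. A history counts as a prefix and as an extension of itself.

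The model is that of De Giacomo et al. (2024). At each step the agent moves first. An *agent strategy* $\sigma$ chooses a move $Y$ or, after at least one step, stops. It must stop along every sequence of environment moves, so by König's lemma its plays have bounded length. An *environment strategy* is a function $\tau:(2^{\mathcal Y})^+\to2^{\mathcal X}$. We write $\mathrm{Play}(\sigma,\tau)$ for the resulting play and $T_\tau$ for the set of histories consistent with $\tau$. For a formula $\mathcal E$, let $\Sigma_{\mathcal E}$ consist of the $\tau$ such that all nonempty histories in $T_\tau$ satisfy $\mathcal E$. We call $\mathcal E$ an *environment specification* if $\Sigma_{\mathcal E}\ne\emptyset$.

An *arena* is a nonempty prefix-closed set $T$ of histories in which every history has a $Y$-child for every $Y$. Let $\Sigma_T=\{\tau: T_\tau\subseteq T\}$. A member of $\Sigma_T$ is built by choosing one child in $T$ for each history and move, and these choices are independent. The arena $T_{\mathcal E}=\bigcup_{\tau\in\Sigma_{\mathcal E}}T_\tau$ satisfies $\Sigma_{T_{\mathcal E}}=\Sigma_{\mathcal E}$, since all its nonempty histories satisfy $\mathcal E$.

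For $h\in T$, the arena $T[h]$ fixes the replies seen along $h$. For each prefix $f\cdot(Y\cup X)$ of $h$, we delete the other $Y$-children of $f$ and their extensions. Thus $\Sigma_{T[h]}$ consists of the members of $\Sigma_T$ consistent with $h$. This is the effect of the conjunct $\mathcal E_h$ of De Giacomo et al. (2024).

Let $G$ be a set of nonempty histories, called *good*. All other histories are *bad*. Unless stated otherwise, $T=T_{\mathcal E}$ and $G$ consists of the histories satisfying $\neg\omega$. A history of $T$ is *winning* if from it the agent can force a stop at a good history. It is *losing* if it has no good extension in $T$, and *pending* otherwise.

A non-winning history is bad and has a non-winning $Y$-child for each $Y$. An environment that keeps choosing such children *spoils*. We call $\tau$ *benign* if $T_\tau$ contains a good history or, equivalently, a winning one.

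We recall the attributions of De Giacomo et al. (2024). Strategy $\sigma'$ *dominates* $\sigma$ if it has a good play against every $\tau\in\Sigma_T$ against which $\sigma$ has one.

- $\mathrm{PRAttr}(\sigma,\tau)$ holds if $\mathrm{Play}(\sigma,\tau)$ is bad and $\tau$ is benign. We then call the agent *responsible*.
- $\mathrm{IPRAttr}(\sigma,\tau)$ holds if $\mathrm{Play}(\sigma,\tau)$ is bad and $\mathrm{Play}(\sigma',\tau)$ is good for some $\sigma'$ that dominates $\sigma$.
- Either attribution holds *on a play $h$* of $\sigma$ if it holds against some $\tau\in\Sigma_T$ consistent with $h$.

We assume that $T_{\mathcal E}$ contains a good history, since otherwise no agent is ever responsible.

## Repeated Responsibility

**Repeated Attribution.** The environment fixes $\tau\in\Sigma_{\mathcal E}$ once, before any coin is tossed, and every round restarts from $\lambda$. A *learner* chooses the strategy $\sigma_i$ of round $i$ from the earlier plays $h_1,\dots,h_{i-1}$, and observes $h_i=\mathrm{Play}(\sigma_i,\tau)$. A *randomized learner* may also toss coins.

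**Definition 1** (Repeated Responsibility). $\mathrm{Rep}$ is the minimum over learners of the supremum over $\tau$ of the number of rounds in which the agent is responsible. $\mathrm{Rep}^{r}$ is the corresponding infimum of the expected number over randomized learners.

An excuse should be judged against what the agent has already seen. Let $T_1=T_{\mathcal E}$ and $T_{i+1}=T_i[h_i]$.

**Definition 2** (Excused Round). Round $i$ is *inexcusable* if IPRAttr holds on $h_i$ for $\sigma_i$ in $T_i$. It is *excused* if PRAttr holds on $h_i$ in $T_i$ and IPRAttr does not.

**Anticipation in One Round.** When no strategy is dominant, the agent can still prepare several strategies, or draw one at random.

**Definition 3** (Cover and Safety). $\mathrm{Cov}$ is the least size of a finite set of agent strategies that contains, for each $\tau$, one that is not responsible against $\tau$. It is $\infty$ if there is no such set. Moreover,
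$$\mathrm{Safe}=\sup_\mu\ \inf_\tau\ \Pr_{\sigma\sim\mu}[\sigma\text{ is not responsible against }\tau],$$
where $\mu$ ranges over distributions on agent strategies.

We call $\mathrm{Cov}$, $1/\mathrm{Safe}$, $1+\mathrm{Rep}$, and $1+2\,\mathrm{Rep}^r$ *the four measures*, with $1/0=\infty$.

**Attribution by Replay.** A judge who knows $\sigma$ and the play, but not $\tau$, can run experiments.

**Definition 4** (Replay Cost). A *replay* runs an agent strategy against $\tau$ and returns the play. The *replay cost* of a question about $\tau$ is the least worst-case number of replays of a deterministic adaptive procedure that always answers it correctly. It is $\infty$ if no finite number suffices.

## Repeated Responsibility and Width

The notions above are determined by the points at which success first becomes certain.

**Definition 5** (Width). A *lead* is a winning history with no winning proper prefix. A *fan* is a set of leads any two of which have different agent moves at the first position where they differ. The *width* $\beta(T,G)$ is $\infty$ if there are infinitely many leads, and the largest size of a fan otherwise. We write $\beta$ for the width given by $\mathcal E$ and $\omega$.

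A fan is a set of ways of avoiding $\omega$ that one environment strategy could offer together.

**Theorem 1.** $\ \mathrm{Cov}=1/\mathrm{Safe}=1+\mathrm{Rep}=1+2\,\mathrm{Rep}^r=\beta.$

So the least risk of responsibility in one round is always one of $0,\frac12,\frac23,\frac34,\dots,1$. Randomization also separates the two modes of attribution, which give the same anticipation for deterministic strategies. If $\beta\ge2$, some environment strategy makes PRAttr hold on every play (Lemma 2 in the Supplementary Material). The risk on histories is then 1, while the risk against strategies is $1-1/\beta$.

To attain the optimum $\beta-1$, an agent does not need to know $\beta$ or to plan across rounds.

**Theorem 2.** *Suppose that $\beta$ is finite.*

- *For every learner and every $\tau\in\Sigma_{\mathcal E}$, at most $\beta-1$ rounds are excused.*
- *Learners that never have an inexcusable round exist. Each of them is responsible in at most $\beta-1$ rounds, which is optimal, and is excused exactly $\beta-1$ times against some $\tau$.*

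In particular, when $\beta$ is finite it is optimal to play any best-effort (that is, not strictly dominated) strategy of $T_i$ in round $i$.

We turn to the judge. Call $\sigma$ *hopeful* at $f$ if some good play of $\sigma$ in $T$ extends $f$. The *resignation point* of a bad play $h$ of $\sigma$ is its shortest prefix at which $\sigma$ is not hopeful. It exists because $\sigma$ stops at $h$.

**Theorem 3.** *Let $h=\mathrm{Play}(\sigma,\tau)$ be bad, with resignation point $g$, and suppose the judge knows $\sigma$ and $h$. If a prefix of $h$ is winning, both attributions hold. Otherwise:*

- *the replay cost of $\mathrm{PRAttr}(\sigma,\tau)$ is $\beta(T[h],G)$;*
- *the replay cost of $\mathrm{IPRAttr}(\sigma,\tau)$ is $\beta(T[h],G_g)$, where $G_g$ is the set of good extensions of $g$.*

*If either cost is infinite, there is a $\tau$ consistent with $h$ for which that attribution is false, yet no finite set of replays shows this.*

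Infinite width has a finer structure when the environment has bounded memory. Let $\Sigma^m_{\mathcal E}$ be the set of members of $\Sigma_{\mathcal E}$ computed by Mealy machines with at most $m$ states. Learners and judges may depend on $m$.

**Theorem 4.** *Fix $\omega$ and $\mathcal E$, and let $\tau$ range over $\Sigma_{\mathcal E}^m$. As $m\to\infty$, either the four measures are all $\Theta(m^d)$ for one integer $d\ge0$, or they are all $2^{\Theta(m)}$. If $\lambda$ is not winning, the replay cost of deciding whether $\tau$ is benign has the same growth.*

Finally, an agent may care about several values (Parker, Grandi, and Lorini 2024). Let LTL$_f$ formulas assign to each nonempty history an outcome in a finite strict partial order $(O,\prec)$. Call the agent responsible if another strategy gives a strictly better outcome against the same $\tau$, and define $\mathrm{Cov}$ and $\mathrm{Safe}$ accordingly. We say that $\prec$ is *almost ranked* if, whenever $a\prec b$ and $c$ is not maximal, we have $a\prec c$ or $c\prec b$.

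**Theorem 5.** *If $\prec$ is almost ranked, then $\mathrm{Safe}=1/\mathrm{Cov}$ for every $\mathcal E$ and every assignment of outcomes. Otherwise there is an instance with $\mathrm{Safe}=3/7$.*

Every ranking with ties is almost ranked, including lexicographic and weighted comparisons of values. Inclusion between sets of satisfied values is almost ranked for two values. It is not for three, as $a=\{1\}$, $b=\{1,2\}$, $c=\{3\}$ shows.

**Example 1.** In the plant example, the good histories have two steps and exactly one watering. There are four, and they are the leads. One pair first differs only in the neighbour's move if it consists of the neighbour's morning watering and either evening watering. Dropping the former leaves a fan, so $\beta=3$. An optimal cover consists of "water only in the morning", "water only in the evening, if the plant is dry", and "never water". The robot has two excuses, and its least risk in one day is $2/3$.

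Suppose the robot uses "never water" and the neighbour does not water either. Call this play $h$. Deciding PRAttr costs two replays. IPRAttr is false with no replay, since $g=h$ has no good extension. However, "never water" is not best-effort under $\mathcal E\wedge\mathcal E_h$. The inexcusable case of Theorem 2 in the preprint of De Giacomo et al. (2024) identifies these two conditions, and so fails here. We use their definitions and do not use that equivalence.

For Theorem 4, consider a season that lasts until the environment first declares the harvest. If the robot must have watered exactly $d$ times by then, the growth is $\Theta(m^d)$. If it must have watered an even number of times, the growth is $2^{\Theta(m)}$.

## Computing Techniques

Take the product of a DFA for $\neg\omega$ with a DFA for $\mathcal E$ restricted to the environment's winning region (De Giacomo and Vardi 2015; De Giacomo et al. 2024). This gives, in doubly exponential time, a partial DFA $\mathcal A$ whose runs are the histories of $T_{\mathcal E}$ and whose final states mark the good ones. Let it have $n$ states, initial state $q_0$, and transition function $\delta$. Whether a history is winning, losing, or pending depends only on its state, and is found by solving reachability games.

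Set $w_t(q)=1$ for winning $q$ and all $t\geq 0$. For the other states set $w_0(q)=0$ and
$$w_t(q)=\sum_{Y}\ \max_{X}\ w_{t-1}\big(\delta(q,Y\cup X)\big),\tag{1}$$
where $X$ ranges over the defined transitions. A set of leads properly extending $h$ is a fan iff, for each $Y$, it meets the subtree of at most one $Y$-child of $h$, and meets it in a fan. Hence $w_t(q_0)$ is the largest size of a fan of leads of length at most $t$.

Let $P$ be the set of pending states reachable from $q_0$ through pending states. The algorithm $\mathrm{Width}(\omega,\mathcal E)$ returns $\infty$ if $P$ contains a cycle, and $w_n(q_0)$ otherwise. It is correct because every pending state can reach a winning one. A cycle in $P$ therefore yields infinitely many leads, and without a cycle all leads have length at most $n$. The numbers involved are at most $2^{n|\mathcal Y|}$.

The algorithm $\mathrm{Growth}(\omega,\mathcal E)$ finds the growth in Theorem 4. Its correctness is part of the proof of that theorem.

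1. Split $P$ into strongly connected components. Call $Y$ *recurrent* at $q$ if some $Y$-transition from $q$ stays in the component of $q$.
2. If some state has two recurrent moves, return "exponential".
3. Set $d(q)=0$ for winning $q$ and $d(q)=-\infty$ for losing $q$.
4. Process the components $C$ bottom-up. Give every state of $C$, as its degree $d$, the maximum of $d(q')+\epsilon$ over the transitions $q'=\delta(q,Y\cup X)$ leaving $C$. Here $\epsilon=1$ if $q$ has a recurrent move other than $Y$, and $\epsilon=0$ otherwise.
5. Return the degree $d(q_0)$.

Both algorithms are polynomial in the transition table of $\mathcal A$. This gives the upper bounds in the next theorem.

**Theorem 6.** *The width and the growth are computable in doubly exponential time. It is 2EXPTIME-complete to decide whether $\beta\le k$ (for $k\ge1$ fixed or given in binary), whether $\beta$ is finite, and whether the growth is polynomial. Hardness holds for $\mathcal E=\mathit{true}$, and also for a fixed $\omega$.*

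The bound $2^{n|\mathcal Y|}$ on finite widths is triply exponential in the formulas, and three exponentials are needed.

**Theorem 7.** *For each $k\geq1$ there is a formula $\omega_k$ of size polynomial in $k$, over an alphabet with one agent atom, whose width under $\mathcal E=\mathit{true}$ is $2^{2^{k+2^k}}$.*

## Conclusions

One number describes how much passive responsibility is unavoidable in repeated and in randomized play, and its residual value after a history measures the evidence that attribution needs. When it is finite, an agent that is never inexcusable is also optimal over repeated play. This gives quantitative support to the view of De Giacomo et al. (2024) that inexcusable responsibility is the notion by which agents should evaluate strategies.

Our proofs use full observation of the plays and an environment strategy that does not change between rounds. Theorem 4 gives orders of growth only, and Theorem 5 concerns a single round. We leave partial observation and changing environments open.

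## Supplementary Material

We begin with the lower bounds in Theorems 6 and 7. We then prove Theorems 1–3, and finally Theorems 4 and 5.

### Hardness Proofs

*Proof of Theorem 6.* Deciding whether the agent can force a play satisfying an LTL$_f$ formula $\varphi$ is 2EXPTIME-complete (De Giacomo and Vardi 2015). We may assume $\mathcal Y\neq\emptyset$. With a new environment atom $x$, use either instance
$$(\omega,\mathcal E)=(\neg\varphi\wedge\Box\neg x,\ \mathit{true})\qquad\text{or}\qquad(\omega,\mathcal E)=(\Box\neg x,\ x\vee{\bullet}\neg\varphi).$$

Suppose the agent can force $\varphi$. Then $\lambda$ is winning in the first instance. It is also winning in the second, because the environment can enforce $\mathcal E$ only by setting $x$ at once. So $\beta=1$ and the degree is 0.

Otherwise the environment can keep $\varphi$ false on all prefixes, starting from the second step in the second instance. If it does so with $x$ false, no history is good, so none of its histories is winning. If it first sets $x$ at the $t$-th step, its $2^{t|\mathcal Y|}$ histories of length $t$ form a fan. Hence $\beta=\infty$ and $w_t(q_0)\ge2^t$. By (2) below, the growth is exponential. ∎

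*Proof of Theorem 7.* We use the standard encoding of a counter by addressed bits (Vardi and Stockmeyer 1985). Let $K=2^k$ and $L=K2^K$. The environment controls address bits $a_1,\dots,a_k$ and atoms $b,c,x$. Let $\rho$ be the following sequence over the address bits, $b$, and $c$. At position $jK+i$, where $0\le i<K$, the address is $i$, atom $b$ is bit $i$ of $j$, and $c$ holds iff bits $0,\dots,i-1$ of $j$ are all 1. Put
$$\mathit{last}=\neg{\bigcirc}\mathit{true},\quad \mathit{top}=\textstyle\bigwedge_i a_i,\quad \mathit{end}=\mathit{top}\wedge b\wedge c,\quad \mathit{same}=\bigwedge_i\big(a_i\equiv\Diamond(\mathit{last}\wedge a_i)\big).$$
In $\rho$, the formula $\mathit{end}$ first holds at position $L-1$. Let $\chi$ be the conjunction of the following conditions, each of polynomial size.

1. The address starts at 0 and increases by one modulo $K$ at each step.
2. Atom $c$ holds at address 0. Elsewhere it holds iff $b\wedge c$ held one step earlier.
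3. $\neg(\neg\mathit{top}\ \mathcal U\ b)$, that is, the first block is zero.
4. $\Box\big((\mathit{same}\wedge\bigcirc(\neg\mathit{same}\ \mathcal U\ \mathit{last}))\supset((b\oplus c)\equiv\Diamond(\mathit{last}\wedge b))\big)$.

Given condition 1, the premise of condition 4 holds exactly $K$ steps before the last position. So every nonempty prefix of $\rho$ satisfies $\chi$, and a history that departs from $\rho$ only at its last position does not. Define $\omega_k$ by
$$\neg\omega_k=\Box(\mathit{end}\supset\mathit{last})\wedge\big(\neg\chi\vee\Diamond(\mathit{end}\wedge x)\big).$$

A history of length less than $L$ that agrees with $\rho$ is not winning, since the environment can continue $\rho$ with $x$ false. A first departure from $\rho$ within $L$ steps is good. A history that agrees with $\rho$ for $L$ steps has no good proper extension. Thus all leads have length at most $L$.

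The agent-move sequences of a fan are prefix-free, so $\beta\le2^L$. The $2^L$ histories of length $L$ that agree with $\rho$ and have $x$ exactly at the last position form a fan. Hence $\beta=2^L$. ∎

### Proof of Theorems 1, 2, and 3

The lemmas hold for every arena $T$ and every set $G$. The first is a strategic form of the perfection of cographs (Seinsche 1974).

**Lemma 1.** *Let $\Lambda$ be a finite set of leads whose largest fan has size $k$. There are $k$ agent strategies such that, whenever $\tau\in\Sigma_T$ and $T_\tau$ meets $\Lambda$, one of them has a good play against $\tau$.*

*Proof.* Let $w(h)$ be the largest size of a fan of members of $\Lambda$ extending $h$. Then $w(h)=1$ on $\Lambda$. As in (1), $w(h)=\sum_Y\max_X w(h\cdot(Y\cup X))$ at proper prefixes of members of $\Lambda$.

Place $k$ tokens at $\lambda$. At such a prefix $h$ holding at least $w(h)$ tokens, assign $\max_X w(h\cdot(Y\cup X))$ tokens to each move $Y$. Whatever the reply, the child $h'$ reached holds at least $w(h')$ tokens. A token at a member of $\Lambda$ forces a good history, and a token without instructions stops. Each token defines a stopping strategy, and every member of $\Lambda$ receives a token. ∎

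A *$k$-lineup* is a family $\tau_0,\tau_1,\dots,\tau_k$ with two properties. First, $\tau_0$ is not benign and the others are. Second, each history consistent with $\tau_0$ is consistent with all but at most one of $\tau_1,\dots,\tau_k$.

**Lemma 2.** *Suppose that $\lambda$ is not winning.*

*(a) A fan of finite size $k$ yields a $k$-lineup in $\Sigma_T$.*

*(b) If there are infinitely many leads, there is a non-benign $\tau_0\in\Sigma_T$ such that, for each $j$, some benign $\tau^j\in\Sigma_T$ agrees with $\tau_0$ on all sequences of length at most $j$.*

*Proof.* (a) Let the fan be $\{\ell_1,\dots,\ell_k\}$, and let $y_i$ be the sequence of agent moves of $\ell_i$. No $y_i$ is a prefix of another. Prefixes of these leads that have the same agent moves are equal. So one strategy $\tau_0$ can follow all their proper prefixes, which are non-winning, and spoil elsewhere. It is not benign.

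Let $\tau_i$ agree with $\tau_0$ on all sequences that do not extend $y_i$. On $y_i$ it completes $\ell_i$, and afterwards it stays in $T$. It is benign. A sequence of agent moves extends at most one $y_i$, which gives the second property.

(b) By König's lemma there is an infinite path of proper prefixes of leads. Let $\tau_0$ follow it and spoil elsewhere. Let $\tau^j$ agree with $\tau_0$ for $j$ steps, then follow a lead extending the path's history of length $j$, and stay in $T$ elsewhere. ∎

Part (b) of the next lemma is the usual adversary argument for finding one marked item (Angluin 1988).

**Lemma 3.** *Let $\tau$ range over a set $S\subseteq\Sigma_T$, and let $k\ge1$. Consider the four measures and the replay cost of deciding whether $\tau$ is benign.*

*(a) If $k$ agent strategies include, for each benign $\tau\in S$, one with a good play, then all five quantities are at most $k$.*

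*(b) If $S$ contains a $k$-lineup, then all five are at least $k$.*

*Proof.* (a) The strategies form a cover, and a uniform choice among them gives $\mathrm{Safe}\ge1/k$. Replaying them all decides whether $\tau$ is benign. A learner can try them in turn and repeat the first that succeeds. It is never responsible against a non-benign $\tau$, and fails at most $k-1$ times against a benign one. In uniformly random order it fails at most $(k-1)/2$ times in expectation.

(b) Run a deterministic learner against $\tau_0$. Let $r_i$ be the first round whose play is inconsistent with $\tau_i$, or $\infty$ if there is none. The finite $r_i$ are distinct. Against $\tau_i$, the first $r_i-1$ plays are the same as against $\tau_0$, so the agent is responsible in all of them.

Now $\max_i(r_i-1)\ge k-1$, so $\mathrm{Rep}\ge k-1$. Also $\frac1k\sum_i(r_i-1)\ge(k-1)/2$, and averaging over the coins of a randomized learner gives $\mathrm{Rep}^r\ge(k-1)/2$. At most one $r_i$ equals 1, so any single strategy escapes responsibility against at most one of $\tau_1,\dots,\tau_k$. Hence $\mathrm{Cov}\ge k$ and $\mathrm{Safe}\le1/k$. Finally, a procedure that makes fewer than $k$ replays against $\tau_0$ sees the same plays against some $\tau_i$, and errs on one of the two. ∎

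*Proof of Theorem 1.* If $\lambda$ is winning, all the quantities equal 1. Otherwise, if $\beta$ is finite, apply Lemmas 1, 2(a), and 3.

If $\beta=\infty$, take $\tau_0$ from Lemma 2(b). Fix a randomized learner, an integer $k$, and $\varepsilon>0$. For some $j$, with probability at least $1-\varepsilon$, its first $k$ plays against $\tau_0$ have length at most $j$. On this event the same plays occur against $\tau^j$, where the agent is responsible in each. So $\mathrm{Rep}^r=\mathrm{Rep}=\infty$. Taking $k=1$ gives $\mathrm{Safe}=0$. Then $\mathrm{Cov}=\infty$, because $\mathrm{Safe}\ge1/\mathrm{Cov}$. ∎

**Lemma 4.** *Let $h=\mathrm{Play}(\sigma,\tau)$ be bad, with resignation point $g$. Then $\mathrm{IPRAttr}(\sigma,\tau)$ holds iff some prefix of $h$ is winning or $T_\tau$ contains a good extension of $g$.*

*Proof.* If a prefix of $h$ is winning, change $\sigma$ to win from there. If $z\in T_\tau$ is a good extension of $g$, change $\sigma$ so that from $g$ it makes the remaining moves of $z$ and stops. This loses nothing, since all plays of $\sigma$ through $g$ are bad. In both cases the new strategy dominates $\sigma$ and succeeds against $\tau$.

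Conversely, let $\sigma'$ dominate $\sigma$ and succeed against $\tau$, and suppose that no prefix of $h$ is winning. Let $f$ be the first prefix of $h$ at which the two strategies choose differently. If $f$ extends $g$, then $\mathrm{Play}(\sigma',\tau)$ is the required extension.

Otherwise $\sigma$ has a good play $z$ extending $f$. Since $f$ is bad, neither strategy stops at $f$, so they make different moves there. Let the environment follow $z$, and spoil after the move of $\sigma'$ at $f$. Then $\sigma$ succeeds and $\sigma'$ fails, contradicting dominance. ∎

**Lemma 5.** *If a prefix of $h$ is winning in $T$, then $\lambda$ is winning in every arena contained in $T[h]$. Otherwise the leads of $T[h]$ are the leads of $T$ that lie in $T[h]$.*

*Proof.* In the first case the agent can reach the winning prefix, because the replies along $h$ are fixed, and then win.

In the second case we show that each history of $T[h]$ is winning in both arenas or in neither. Only proper prefixes of $h$ have their subtrees changed. These remain non-winning, by backward induction along $h$. Each is bad, its child on $h$ is non-winning, and it keeps a non-winning child for every other move. ∎

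*Proof of Theorem 2.* By Lemma 5, each $T_i$ has finitely many leads. Consider an excused round with arena $T$, strategy $\sigma$, play $h$, and resignation point $g$. We claim that
$$1\le\beta(T[h],G)\le\beta(T,G)-1.$$

Every history of $T[h]$ is consistent with some member of $\Sigma_{T[h]}$. So by Lemma 4, no prefix of $h$ is winning and $T[h]$ has no good extension of $g$. Since PRAttr holds on $h$, the arena $T[h]$ does have a good history. This proves the first inequality and shows that $g\ne\lambda$.

Write $g=f\cdot(Y\cup X)$. As $\sigma$ is hopeful at $f$, some lead $\ell$ of $T$ extends $f$ with the move $Y$. Let $F$ be a fan of $T[h]$. By Lemma 5 it is a fan of $T$. A member of $F$ is neither a prefix nor an extension of $g$, so it differs from $g$ at some first position. It has a different agent move there, because $T[h]$ fixes the replies along $g$. The lead $\ell$ agrees with $g$ up to and including the move $Y$. Hence $\ell\notin F$ and $F\cup\{\ell\}$ is a fan of $T$, which proves the claim.

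If round $i$ is excused, then $\lambda$ is not winning in $T_i$. By Lemma 5, no earlier play had a winning prefix, and no earlier round increased the width. If $k$ of the first $i$ rounds are excused, the claim gives $1\le\beta(T_{i+1},G)\le\beta-k$. This proves the first item.

For existence, play as follows in $T_i$. At a proper prefix of a lead, make the next move of some such lead. At a lead, force a good history. Elsewhere, stop. (If $T_i$ has no lead, any strategy will do.) This strategy is stopping. By backward induction on the finite tree of prefixes of leads, it is hopeful at every such prefix that it reaches. So a bad play of it has no winning prefix, is its own resignation point, and has no good extension. By Lemma 4 the round is not inexcusable.

Finally, take any learner without inexcusable rounds. Since $\tau\in\Sigma_{T_i}$ for all $i$, each round in which it is responsible is excused. There are at most $\beta-1$ such rounds, and by Theorem 1 there are $\beta-1$ against some $\tau$. ∎

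*Proof of Theorem 3.* The case of a winning prefix follows from Lemma 4. Otherwise, what the judge knows about $\tau$ is exactly that $\tau\in\Sigma_{T[h]}$. PRAttr asks whether $\tau$ is benign for $G$. By Lemma 4, IPRAttr asks whether it is benign for $G_g$. By Lemma 5, $\lambda$ is not winning in $T[h]$ for $G$, and hence not for $G_g\subseteq G$.

If the relevant width is 0, the answer is negative without any replay. If it is finite and positive, apply Lemmas 1, 2(a), and 3. If it is infinite, the attribution is false for the $\tau_0$ of Lemma 2(b), but every finite set of its plays is consistent with some benign $\tau^j$. ∎

### Proof of Theorem 4

If $\lambda$ is winning, the four measures equal 1. Assume that it is not. We first show that, for large $m$, each quantity $Q(m)$ in the theorem satisfies
$$w_{\lfloor m/(n+1)\rfloor-2}(q_0)\ \le\ Q(m)\ \le\ w_{mn}(q_0).\tag{2}$$

A benign $\tau$ with $m$ states has a lead of length at most $mn$. To see this, take a shortest path to a winning state in its product with $\mathcal A$. Lemmas 1 and 3(a), applied to the leads of length at most $mn$, give the upper bound.

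For the lower bound, fix $t$. For each non-winning $q$, each $1\le j\le t$, and each $Y$, fix a reply $X(q,j,Y)$ that attains the maximum in the definition of $w_j(q)$. Giving these replies, with $j$ counting down from $t$, produces a fan of $w_t(q_0)$ leads of length at most $t$.

We implement the lineup of Lemma 2(a) for this fan. The machine $\tau_0$ has states $(q,j)$, starts in $(q_0,t)$, and decrements $j$ until it is 0. It replies $X(q,j,Y)$, unless $j=0$ or this reply enters a winning state. In those cases it gives a fixed spoiling reply. The machine $\tau_i$ needs at most $t$ more states to track the proper prefixes of $\ell_i$, and $n$ more to stay in $T$ after $\ell_i$. The total is at most $n(t+1)+t+n\le(n+1)(t+2)$. Lemma 3(b) now gives (2).

It remains to show that $w_t(q_0)$ has the growth returned by $\mathrm{Growth}$. The argument follows the component analyses used for branching decision chains and for ambiguity (Rothblum and Whittle 1982; Weber and Seidl 1991). We use three consequences of (1):

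- $w_t(q)$ is nondecreasing in $t$;
- $w_{t+1}(q)\ge w_t(q')$ if $q$ is pending and has a transition to $q'$;
- $w_n(q)\ge1$ unless $q$ is losing, in which case $w_t(q)=0$ for all $t$.

Suppose that some $q\in P$ has two recurrent moves. Each has a successor that returns to $q$ within $n-1$ steps, so $w_{t+n}(q)\ge2w_t(q)$. Since also $w_t\le2^{t|\mathcal Y|}$, we get $w_t(q_0)=2^{\Theta(t)}$.

Otherwise we show bottom-up that $w_t=\Theta(t^d)$ on each component $C$ of degree $d$. Here $d\ge0$, because $C$ reaches a winning state. Take a transition from $q\in C$ to $q'$ that attains the maximum in step 4. If $\epsilon=0$, then $w_{t+1}(q)\ge w_t(q')=\Omega(t^d)$. If $\epsilon=1$, the recurrent move contributes a separate term in (1). So $w_{t+n}(q)\ge w_t(q)+w_t(q')$, and summing gives $w_t(q)=\Omega(t^d)$. Strong connectivity carries the bound to all of $C$.

For the upper bound, let $M_t=\max_{q\in C}w_t(q)$. A state with no recurrent move has $w_t=O(t^d)$. At any other state, the recurrent move contributes at most $\max(M_{t-1},O(t^d))$, and all other moves lead to states of degree at most $d-1$. So for some constant $K$ and all $t\ge1$,
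$$M_t\le\max(M_{t-1},Kt^d)+Kt^{d-1},$$
where the last term is absent if $d=0$. By induction, $M_t\le2Kt^d$. ∎

### Proof of Theorem 5

**Orders that are not almost ranked.** Take $a\prec b$ and $c\prec e$ with $a\not\prec c$ and $c\not\prec b$. By transitivity, $c$ is incomparable with both $a$ and $b$.

Let $\mathcal E=\mathit{true}$, and let the first two steps determine the outcome. One first move *enters*. All others *rest*, with outcome $c$. On entry, the environment shows either room 1, with three doors, or room 2, with two doors. The outcome is $a$ in room 1 and $c$ in room 2, unless the agent next opens a door and the environment replies with a prize. A prize changes the outcome to $b$ in room 1 and to $e$ in room 2.

If $\tau$ offers no prize, the agent is never responsible. If it offers one in room 1, the agent escapes responsibility exactly by resting or finding a prize. If it offers one in room 2, the agent must find a prize. Suppose the agent rests with probability $p$. Uniform door choices are optimal against a single prize, so its best guarantee is
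$$\min\Big(p+\frac{1-p}3,\ \frac{1-p}2\Big).$$
The maximum is $3/7$, at $p=1/7$.

**Almost ranked orders.** Let $r(b)$ be the number of outcomes below $b$. Let $u(c)=r(c)$ for non-maximal $c$, and $u(c)=\infty$ for maximal $c$. Then $c\prec b$ iff $u(c)<r(b)$. Indeed, $c\prec b$ implies $r(c)<r(b)$. If $c$ is not maximal and $c\not\prec b$, then every $a\prec b$ satisfies $a\prec c$, so $r(b)\le r(c)$.

Apply $r$ and $u$ to nonempty histories through their outcomes, and let $\theta(\tau)$ be the maximum of $r$ on $T_\tau$. The agent is not responsible iff its play has $u\ge\theta(\tau)$.

Let $v(h)$ be the largest value of $u$ that the agent can guarantee from $h$. Then $u(h)\le v(h)$, and for each $Y$ some $Y$-child has $v\le v(h)$. So the environment can keep $v\le v(h)$ below $h$. We also have:

(†) If $v(h)$ is finite, every environment behaviour below $h$ that keeps $v\le v(h)$ contains a history with $r=v(h)$.

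This holds because the agent's optimal play against it has $u=v(h)<\infty$, and hence $r=u$.

Let $\alpha(h)=v(h)$ if this is finite. Otherwise let $\alpha(h)$ be the maximum of $r$ over the nonempty extensions of $h$ in $T$. Then $r(h)\le\alpha(h)\le v(h)$. Let $\mathrm{lev}(h)$ be the maximum of $\alpha$ over the prefixes of $h$.

A *record* is a history whose $\alpha$ exceeds that of all its proper prefixes. In particular, $\lambda$ is a record. Let $R$ be the set of proper prefixes of records. By (†), $\alpha(h)$ is always the $r$-value of an extension of $h$. So no record lies strictly below a history with $v=\infty$, and
$$v(h)=\alpha(h)\le\mathrm{lev}(h)\qquad\text{for all }h\in R.\tag{3}$$

*Step 1: each record needs unit mass.* Suppose a distribution escapes responsibility with probability at least $p>0$ against every $\tau$. Divide it by $p$. Let $\mu(h)$ be the resulting mass of the strategies that follow $h$, that is, make its agent moves when given its replies. Thus $\mu(\lambda)=1/p$.

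When $v(h)\le\mathrm{lev}(h)$, consider the environment behaviours below $h$ that keep $v\le\mathrm{lev}(h)$. Let $s(h)$ be the infimum, over these, of the mass of the strategies that follow $h$ and end with $u\ge\mathrm{lev}(h)$. We claim that for each record $\ell$,
$$\mu(\ell)\ge1,\qquad\text{and}\qquad s(\ell)\ge1\ \text{ if }v(\ell)<\infty.\tag{4}$$

Let $\tau$ follow $\ell$, and keep $v\le v(f)$ after any deviation at a proper prefix $f$. By (3), a strategy that does not follow $\ell$ ends with $u<\alpha(\ell)$. If $v(\ell)$ is finite, let $\tau$ use any behaviour below $\ell$ that keeps $v\le v(\ell)$. If it is infinite, let $T_\tau$ contain an extension of $\ell$ with $r=\alpha(\ell)$. In both cases $\theta(\tau)\ge\alpha(\ell)$, using (†) in the first. So every strategy that is not responsible follows $\ell$ and ends with $u\ge\alpha(\ell)=\mathrm{lev}(\ell)$. This proves (4).

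If there are infinitely many records, they are arbitrarily long. Each strategy has plays of bounded length, so $\mu(\ell)\to0$ as $|\ell|\to\infty$, contradicting (4). In that case $\mathrm{Safe}=0$ and $\mathrm{Cov}=\infty$. From now on, $R$ is finite.

*Step 2: an integer demand.* We define integers $N(h)$ and $D(h)$, and a property *free*, from the leaves of $R$ upwards. Intuitively, $N(h)$ strategies serve the records strictly below $h$, and $h$ is free if they can also secure its own level.

Outside $R$, let $N(h)=0$ and let $h$ be not free. For all $h$, let $D(h)=N(h)+1$ if $h$ is a record that is not free, and $D(h)=N(h)$ otherwise. For $h\in R$, let
$$N(h,Y)=\max_X D(h\cdot(Y\cup X)),\qquad N(h)=\sum_Y N(h,Y).$$
Call $h\in R$ free if, for some $Y$, every $Y$-child $h'$ is a record, or is free, or satisfies both $v(h')\ge\mathrm{lev}(h)$ and $D(h')<N(h,Y)$.

*Step 3: $\mathrm{Cov}\le D(\lambda)$.* We route tokens as in Lemma 1. Call $h$ *guarded* if some token at $h$ ends with $u\ge\mathrm{lev}(h)$ whenever $T_\tau$ contains $h$ and no record strictly below $h$. We show two statements by induction.

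- With at least $N(h)$ tokens at $h$, all records strictly below $h$ can be guarded.
- In addition, $h$ can be guarded if it is free, or if $v(h)\ge\mathrm{lev}(h)$ and there is a further token.

For $h\in R$, send $N(h,Y)$ tokens along each $Y$. Each child $h'$ receives at least $D(h')$ tokens, and records satisfy $v\ge\mathrm{lev}$. So all records at or below $h'$ can be guarded. For $h\notin R$ the first statement is vacuous. In either case, a further token can force $u\ge v(h)$ on its own. If $h$ is free through $Y$, each $Y$-child that is not a record has the same level as $h$. It is free, or it has $v\geq\mathrm{lev}(h)$ and a further token. So it can be guarded, and then $h$ is guarded. This completes the induction.

Thus $D(\lambda)$ tokens guard all records. Given $\tau$, take a record $\ell\in T_\tau$ with the largest $\alpha$. No record of $T_\tau$ lies strictly below it, and $\theta(\tau)\le\alpha(\ell)$ because $r\le\alpha$. So some token is not responsible against $\tau$.

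*Step 4: $1/p\ge D(\lambda)$.* We show by induction that
$$\mu(h)\ge D(h),\qquad\text{and}\qquad\mu(h)\ge N(h)+s(h)\ \text{ if $h$ is not free and }v(h)\le\mathrm{lev}(h).\tag{5}$$
Outside $R$ this follows from (4) and $s\le\mu$.

Let $h\in R$, and let $\mu(h,Y)$ be the mass of the strategies that follow $h$ and then play $Y$. It equals $\mu(h')$ for every $Y$-child $h'$. So $\mu(h,Y)\ge N(h,Y)$ and $\mu(h)\ge N(h)$. If $h$ is free we are done.

Suppose that $h$ is not free. For each $Y$ we find a $Y$-child $h_Y$ with $v(h_Y)\le\mathrm{lev}(h)$, and hence with the same level as $h$, such that
$$\mu(h,Y)\ge N(h,Y)+s(h_Y).$$
If $N(h,Y)=0$, any $Y$-child with $v\le v(h)$ will do. Otherwise, since $h$ is not free, there is a $Y$-child $h_Y$ that is neither a record nor free and falls under one of two cases.

- If $v(h_Y)<\mathrm{lev}(h)$, then $s(h_Y)=0$ and the inequality holds.
- If $D(h_Y)=N(h,Y)$, then $N(h_Y)=N(h,Y)>0$, so $h_Y\in R$. By (3), the second part of (5) applies to $h_Y$ and gives the inequality.

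Let $\mu_0$ be the mass that follows $h$ and stops there. The environment can choose all the children $h_Y$ together, so
$$s(h)\le\mu_0+\sum_Y s(h_Y)\le\mu_0+\sum_Y\big(\mu(h,Y)-N(h,Y)\big)=\mu(h)-N(h).$$
If $h$ is a record, (3) and (4) then give $\mu(h)\ge N(h)+1=D(h)$. This proves (5).

At $h=\lambda$ we obtain $p\le1/D(\lambda)$. Together with Step 3,
$$\mathrm{Safe}\le1/D(\lambda)\le1/\mathrm{Cov}\le\mathrm{Safe}.\qquad∎$$
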